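# The size of conic formulations for optimal tolls in multiclass network equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For users whose value of time is continuously distributed, Marcotte and Zhu derive optimal tolls from a linear program over the set of total and average flows. We show that this set need not be a polyhedron, and we bound the cost of describing it exactly. On $m$ parallel links, for any bounded distribution with infinite support, a semidefinite description whose nonlinear blocks have orders $k_1,\dots,k_N$ must satisfy $\sum_r 2^{k_r}\ge 2^m$, however many linear constraints and auxiliary variables it uses. For the uniform distribution, one block of order $m$ attains the bound, and for every smaller order the bound is tight within a factor of two. For a density that is positive almost everywhere on its range, the set of optimal tolls is a polyhedron. We prove that its smallest linear or semidefinite description has worst-case size $n^{\Theta(\log n)}$ on multicommodity networks with $n$ nodes.

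*Keywords:* Network equilibrium; Multiclass; Optimal tolls; Extended formulations

## 1. Introduction

Marginal cost tolls induce an efficient use of a congested network when all users value time alike [1]. With finitely many values of time (VOT), optimal tolls are the multipliers of a linear program of polynomial size, as shown by Yang and Huang [2]. Existence results that cover a continuum of users are due to Cole et al. [3] and Fleischer et al. [4]. Marcotte and Zhu [5] proposed to carry the linear programming approach over to the continuum. They noted that a flow matters only through its moments of order zero and one with respect to the VOT. They asserted that these moments form a polyhedron $\bar\Omega$ [5, Lemma 3.1], and used its linear description to optimize over the set $\mathcal T$ of optimal tolls.

That assertion fails already on two links. The aim of this work is to determine how much of the approach can be recovered if one admits auxiliary variables, second-order cones and matrix inequalities.

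Our main result concerns $m$ parallel links and any bounded VOT distribution with infinite support. Every exact semidefinite description of $\bar\Omega$ then satisfies
$$\sum_{r:\,k_r\ge2}2^{k_r}\ \ge\ 2^m ,$$
where the $k_r$ are the orders of its blocks. In particular no linear description exists, and a description by three-dimensional second-order cones needs at least $2^{m-2}$ of them. For the uniform distribution the inequality is attained. Our second result concerns $\mathcal T$, under the assumption of [5] that the VOT has an almost everywhere positive density. This set is polyhedral, but its worst-case description size is $n^{\Theta(\log n)}$, for linear and semidefinite descriptions alike. Both results are unconditional, and both concern exact descriptions rather than running time.

Finite-dimensional convex formulations of the equilibrium problem were given by Leurent [6] and, for arbitrary bounded distributions, by Aguirre et al. [7]. They use path variables ordered by a given toll vector. We know of no earlier lower bound on the size of formulations of $\bar\Omega$ or $\mathcal T$. In conic optimization, Fawzi [8] and Averkov [9] showed that certain sets cannot be described with small blocks at all. Fawzi and Parrilo [10] showed that the cut polytope needs exponentially many blocks of any fixed order, with a base that tends to one as the order grows. Our inequality covers all orders at once, leaves linear constraints free, and is sharp. Its proof starts from the factorization theorem of Gouveia et al. [11] and from Scheiderer's idea of examining sums of squares of semialgebraic functions near a generic point [12]. The new ingredient is an induction on the links.

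Section 2 sets up the problem. Section 3 treats $\bar\Omega$, and Section 4 treats $\mathcal T$.

## 2. The multiclass toll problem and its conic descriptions

Consider a network with fixed origin–destination demands, and let $\Omega$ be the polytope of arc flows obtained by routing them on simple paths. The VOT $\alpha$ follows a probability measure $\mu$ on $[0,\alpha_{\max}]$, common to all pairs. An *assignment* is a measurable map $x:[0,\alpha_{\max}]\to\Omega$. Its total and average flows are
$$X=\int x(\alpha)\,d\mu,\qquad \bar X=\int\alpha\,x(\alpha)\,d\mu ,$$
and $\bar\Omega$ is the convex set of all pairs $(X,\bar X)$.

Let $F$ be a positive delay function. Fix a minimizer $X^*$ of $\langle F(X),X\rangle$ over $\Omega$, and put $F^*=F(X^*)$. An assignment *supports* a toll vector $T$ if its total flow is $X^*$ and $x(\alpha)$ minimizes $\langle\alpha F^*+T,\cdot\rangle$ over $\Omega$ for $\mu$-almost every $\alpha$. The latter condition says that $x$ minimizes $\langle F^*,\bar X\rangle+\langle T,X\rangle$ among all assignments. The set $\mathcal T$ of *optimal tolls* consists of the vectors $T\ge0$ that some assignment supports. Marcotte and Zhu seek them as multipliers of
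$$\min\{\langle F^*,\bar X\rangle:\ (X,\bar X)\in\bar\Omega,\ X\le X^*\}.\tag{1}$$

Take two parallel links, unit demand, and $\mu$ uniform on $[0,1]$. The extreme values of $\bar X_1$ for given $X_1$ are reached by sending the lowest or the highest values of time to link 1. Hence $\bar\Omega$ is affinely equivalent to
$$\{(X_1,\bar X_1):\ X_1^2/2\le\bar X_1\le X_1-X_1^2/2\},$$
the lift zonoid of $\mu$ [13], which is not a polyhedron. The argument of [5] overlooks that the VOT at which users switch paths can vary continuously. The example affects the linearity of (1), not the existence of optimal tolls.

A *description* of a convex set $C$ is an identity
$$C=\{z:\ \exists y,\ B_r(z,y)\succeq0,\ r=1,\dots,N\},$$
where the *block* $B_r$ is an affine map into the symmetric matrices of order $k_r$. Coefficients are arbitrary reals. The *size* is $\sum_r k_r$. Blocks of order one are linear inequalities, and the others are called *nonlinear*. A second-order cone of dimension $d\ge3$ can be described by $d-2$ blocks of order two.

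We shall use two standard facts. The first is essentially from [11].

**Lemma 2.1.** *Append the constant block $1$ to a description of a nonempty set $C$. For every affine function $\ell$ that is nonnegative on $C$, there are matrices $D_r\succeq0$ such that $\ell(z)=\sum_r\langle D_r,B_r(z,y)\rangle$ for all feasible $(z,y)$.*

**Proof.** Let $w^0$ be a relative interior point of the set of feasible pairs. On the affine hull of that set, the kernel of $B_r$ contains that of $B_r(w^0)$. Restrict the variables to this hull and compress $B_r$ to the range of $B_r(w^0)$. The feasible set is unchanged and $w^0$ becomes strictly feasible. Strong duality yields the required expression for $\ell-\inf_C\ell$, and the constant block accounts for $\inf_C\ell$. □

**Lemma 2.2.** *An assignment that supports one optimal toll supports all of them.*

**Proof.** Let $x$ support $T$ and let $x'$ support $T'$. Their total flows coincide, so the optimality of $x$ for $T$ gives $\langle F^*,\bar X\rangle\le\langle F^*,\bar X'\rangle$. Hence $x$ is also optimal for $T'$. □

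## 3. Describing the set of total and average flows

In this section the network consists of $m\ge2$ parallel links with unit demand. We put $n=m-2$ and name the links $-,1,\dots,n,+$. Each $s\in\{0,1\}^n$ is extended by $s_-=1$ and $s_+=0$.

The proof rests on a family of valid inequalities. Let $\Psi(t)=\int\max\{t-\alpha,0\}\,d\mu$ and
$$\ell_{s,t}(X,\bar X)=\langle s,\bar X-tX\rangle+\Psi(t)=\int(\alpha-t)\big(\langle s,x(\alpha)\rangle-\mathbf 1_{\alpha<t}\big)\,d\mu .\tag{2}$$
The integrand is nonnegative, and the minimum of $\ell_{s,t}$ over $\bar\Omega$ is zero. This function is the total regret of the users when the links with $s_a=1$ are slower by one unit and the other links carry a toll $t$.

We study (2) on a very short range of values of time. A *profile* is a function $\pi:\mathbb R\to\{-,1,\dots,n,+\}$ with finitely many jumps that, for some $R>0$, equals $-$ on $(-\infty,-R)$ and $+$ on $(R,\infty)$. Its regret is
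$$g_\pi(s,\tau)=\int_{\mathbb R}(\beta-\tau)\big(s_{\pi(\beta)}-\mathbf 1_{\beta<\tau}\big)d\beta=\frac{(\tau+R)^2}2+\int_{-R}^R(\beta-\tau)\,s_{\pi(\beta)}\,d\beta .$$
This is a quadratic in $\tau$ with leading coefficient $1/2$.

Let $Q_r\subseteq P_r$ be finitely many pairs of linear spaces of maps $\{0,1\}^n\to\mathbb R^d$. We say that these pairs *represent all profiles* if, for every $\pi$, there are $q_{rj}\in Q_r$ and $p_{rj}\in P_r$, $j=1,\dots,d$, with
$$g_\pi(s,\tau)=\sum_{r,j}\|\tau q_{rj}(s)-p_{rj}(s)\|^2\qquad\text{for all }s,\tau.\tag{3}$$

**Lemma 3.1.** *Assume that $\mu$ has infinite support and that $\bar\Omega$ has a description with orders $k_r$, including the constant block. Then there are pairs $Q_r\subseteq P_r$ that represent all profiles and satisfy $\dim P_r+\dim Q_r\le k_r$.*

**Proof.** We use three facts about semialgebraic sets [14]. First-order definitions preserve semialgebraicity. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of one variable is analytic outside a finite set.

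*Analytic certificates.* The set $\bar\Omega$ is semialgebraic, and hence so is $\Psi(t)=-\min_{\bar\Omega}\langle s,\bar X-tX\rangle$. We have $\Psi''=\mu$ in the sense of distributions, and $\mu$ has infinite support. Thus $\mu$ has a continuous positive density $h$ on some open interval $J$.

Choose the matrices $D_r(s,t)$ of Lemma 2.1 for $\ell_{s,t}$ semialgebraically in $t$. After shrinking $J$, their square roots are analytic on $J$. Let $d=\max_r k_r$, and pad vectors with zeros to length $d$. Define the linear map $E_r(t)$ that sends $v\in\mathbb R^{k_r}$ to the function $s\mapsto D_r(s,t)^{1/2}v$. The functions $t\mapsto E_r(t)v$ form a finite-dimensional space $U_r$.

For $z\in\bar\Omega$, choose a feasible $y$ and write $B_r(z,y)=\sum_{j\le d}v_{rj}v_{rj}^{\top}$. This gives
$$\ell_{s,t}(z)=\sum_{r,j}\|u_{rj}(s,t)\|^2\quad(t\in J),\qquad u_{rj}\in U_r.\tag{4}$$

*The spaces.* By analyticity, some $t_0\in J$ maximizes the ranks of all the $E_r(t)$ simultaneously. Set
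$$P_r=\operatorname{range}E_r(t_0),\qquad Q_r=E_r'(t_0)\ker E_r(t_0).$$
Then $\dim P_r+\dim Q_r\le k_r$. The rank is constant near $t_0$, so each $v\in\ker E_r(t_0)$ extends to a differentiable curve $v(t)\in\ker E_r(t)$. Differentiation gives $E_r'(t_0)v=-E_r(t_0)v'(t_0)$, whence $Q_r\subseteq P_r$.

Choose a basis $u_1,u_2,\dots$ of $U_r$ adapted to the flag of subspaces defined by the order of vanishing at $t_0$. If $u_i$ has order $o_i$ and leading coefficient $c_i$, then
$$\varepsilon^{-o_i}u_i(\cdot,t_0+\varepsilon\tau)\to\tau^{o_i}c_i\qquad(\varepsilon\to0),\tag{5}$$
uniformly for bounded $\tau$, and these limits are linearly independent. Moreover $c_i\in P_r$ if $o_i=0$, and $c_i\in Q_r$ if $o_i=1$.

*The limit.* Given a profile $\pi$, send the users with VOT $\alpha$ to link $\pi((\alpha-t_0)/\varepsilon)$, and let $z^\varepsilon$ be the resulting point of $\bar\Omega$. A change of variable in (2) shows that
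$$\frac{\ell_{s,t_0+\varepsilon\tau}(z^\varepsilon)}{\varepsilon^2h(t_0)}\to g_\pi(s,\tau),$$
uniformly for bounded $\tau$. Let $u^\varepsilon_{rj}$ be given by (4) for $z^\varepsilon$. The functions $u^\varepsilon_{rj}(s,t_0+\varepsilon\tau)/(\varepsilon\sqrt{h(t_0)})$ are then uniformly bounded for $|\tau|\le1$. By the independence of the limits in (5), their coordinates in the rescaled basis are bounded.

Along a subsequence, each of these functions therefore converges to a polynomial in $\tau$ spanned by the $\tau^{o_i}c_i$. The squared norms of these polynomials add up to the quadratic $g_\pi$, so each has degree at most one. Its constant term lies in $P_r$ and its linear coefficient lies in $Q_r$. This is (3). □

Define the *weight* of a pair to be $2^{\dim P_r+\dim Q_r}$ if $Q_r\ne\{0\}$, and zero otherwise.

**Lemma 3.2.** *Pairs that represent all profiles have total weight at least $2^{n+2}$.*

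**Proof.** Comparing leading coefficients in (3) gives $\sum_{r,j}\|q_{rj}(s)\|^2=1/2$. So some $Q_r$ is nonzero. Since $Q_r\subseteq P_r$, its weight is at least 4, which settles the case $n=0$.

Let $n\ge1$, and let $H_0$ and $H_1$ be the halves of the cube on which $s_n=0$ and $s_n=1$. Define the subspace
$$\hat Q_r=\{q\in Q_r:\ q\mathbf 1_{H_1}\in P_r\}.$$
As $Q_r\subseteq P_r$, the condition is equivalent to $q\mathbf 1_{H_0}\in P_r$. We claim that, for $i=0,1$, the restricted pairs $\hat Q_r|_{H_i}\subseteq P_r|_{H_i}$ represent all profiles that avoid link $n$.

Fix such a profile $\pi$, with its constant $R$. For $i=0$, let $\pi_L$ be obtained by assigning $(R,R+L)$ to link $n$. Then
$$g_{\pi_L}=g_\pi\ \text{ on }H_0,\qquad g_{\pi_L}=g_\pi+L(R+L/2-\tau)\ \text{ on }H_1 .$$
Let $q^L_{rj},p^L_{rj}$ satisfy (3) for $\pi_L$, and let $L\to\infty$. The $q^L_{rj}$ are bounded. Setting $\tau=0$ shows that the $p^L_{rj}$ are bounded on $H_0$. On $H_1$ we set $\tau=L$. The terms in $L^2$ cancel, so that $g_{\pi_L}(s,L)=O(L)$ and
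$$\|Lq^L_{rj}(s)-p^L_{rj}(s)\|=O(\sqrt L)\qquad(s\in H_1).$$
Pass to a subsequence on which $q^L_{rj}\to q_{rj}$ and the restrictions $p^L_{rj}|_{H_0}$ converge. Then $p^L_{rj}/L\to q_{rj}\mathbf 1_{H_1}$. This limit lies in $P_r$, so $q_{rj}\in\hat Q_r$. Taking limits in (3) on $H_0$ proves the claim for $i=0$.

For $i=1$, assign $(-R-L,-R)$ to link $n$ instead. The regret is unchanged on $H_1$ and increases by $L(R+L/2+\tau)$ on $H_0$. The same argument with $\tau=-L$ gives $p^L_{rj}/L\to-q_{rj}\mathbf 1_{H_0}$, and the claim follows.

Let $w_r$ be the weight of pair $r$, and let $w_r^0,w_r^1\le w_r$ be the weights of its two restricted pairs. We show that
$$w_r^0+w_r^1\le w_r.\tag{6}$$
If $Q_r$ vanishes on some $H_i$, then $w_r^i=0$ and (6) holds. Otherwise pick $q\in Q_r$ that does not vanish on $H_1$. If $q\notin\hat Q_r$, then $\dim\hat Q_r<\dim Q_r$. If $q\in\hat Q_r$, then $q\mathbf 1_{H_1}$ is a nonzero element of $P_r$ that vanishes on $H_0$, so $\dim P_r|_{H_0}<\dim P_r$. In both cases $w_r^0\le w_r/2$. Symmetrically $w_r^1\le w_r/2$, which proves (6).

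By induction, each of the two restricted families has total weight at least $2^{n+1}$. Summing (6) over $r$ completes the proof. □

The main result now follows.

**Theorem 3.1.** *Consider $m\ge2$ parallel links, and assume that $\mu$ has infinite support. Every description of $\bar\Omega$ satisfies*
$$\sum_{r:\,k_r\ge2}2^{k_r}\ge2^m .$$

**Proof.** Apply Lemma 3.2 to the pairs of Lemma 3.1. A pair of nonzero weight has $k_r\ge2$ and weight at most $2^{k_r}$. □

For finite support, $\bar\Omega$ is a linear image of a product of polytopes. So on these networks it is a polyhedron exactly when $\mu$ has finite support. The theorem also applies to any single-commodity network having $m$ arcs, each on some path, such that every path uses exactly one of them. Indeed, projecting $\bar\Omega$ onto these arcs gives the set for $m$ parallel links, up to scaling.

We next show that the inequality cannot be improved. The construction uses the ordering variables of machine scheduling; see Queyranne [15] for the underlying polyhedron and Skutella [16] for related semidefinite relaxations. We write $e$ for the all-ones vector and $X(S)=\sum_{a\in S}X_a$.

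**Theorem 3.2.** *Consider $m\ge2$ parallel links with $\mu$ uniform on $[0,1]$. Then*
$$\bar\Omega=\Big\{\big((Z+Z^\top)e,\ Ze\big):\ Z\in\mathbb R_+^{m\times m},\ \ e^\top Ze=\tfrac12,\ \ Z+Z^\top\succeq0\Big\}.\tag{7}$$
*For $2\le k\le m$, the least number of nonlinear blocks in a description with orders at most $k$ lies between $2^{m-k}$ and $2^{m-k+1}$.*

**Proof.** We first check that $\bar\Omega$ is defined by
$$X\ge0,\quad e^\top X=1,\quad e^\top\bar X=\tfrac12,\quad \bar X(S)\ge\tfrac12X(S)^2\ \text{ for all sets }S\text{ of links}.\tag{8}$$
These conditions are necessary, since a mass $X(S)$ has the least first moment when it occupies $[0,X(S)]$. Conversely, fix $X$. The set function $X(S)^2/2$ is supermodular, so the vertices of the polytope of vectors $\bar X$ in (8) are the greedy vectors associated with orderings of the links [17]. Each is realized by giving the links consecutive intervals of lengths $X_a$ in that order. Convexity of $\bar\Omega$ gives sufficiency.

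Given an assignment, put $Z_{ab}=\iint_{\beta<\alpha}x_a(\alpha)x_b(\beta)\,d\beta\,d\alpha$. Then $Z\ge0$, $Z+Z^\top=XX^\top$ and $Ze=\bar X$, so $(X,\bar X)$ belongs to the right-hand side of (7). Conversely, take $Z$ as in (7) and let $Y=Z+Z^\top$. The linear conditions of (8) are immediate. Since $e^\top Ye=1$, the Cauchy–Schwarz inequality gives
$$\bar X(S)\ge\sum_{a,b\in S}Z_{ab}=\tfrac12\mathbf 1_S^\top Y\mathbf 1_S\ge\tfrac12(\mathbf 1_S^\top Ye)^2=\tfrac12X(S)^2 .$$
This proves (7).

For general $k$, fix $k-2$ links. There are $2^{m-k+1}$ unordered splits of the others into two parts, one of which may be empty. For each split, merge each part into one link and impose (7) on the resulting $k$ links. These constraints are valid. Together with $X\ge0$ they imply (8), because every $S$ is a union of links of one of the merged networks. The lower bound is Theorem 3.1. □

**Note.** Theorem 3.1 concerns a region that serves all delay vectors, as $\bar\Omega$ does in (1). For one fixed delay vector on parallel links, sorting the links makes (1) easy. In general networks, fixing the delays does not always yield a small description, as the next section shows.

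## 4. Describing the set of optimal tolls

Throughout this section, $\mu$ has a density that is positive almost everywhere on $[0,\alpha_{\max}]$. We rely on three published results. The first two concern acyclic graphs with a source, a sink, and arc costs that are affine in a parameter $\alpha$.

**(A)** With $\nu$ nodes, the cost of a shortest path has $\nu^{O(\log\nu)}$ affine pieces (Gusfield [18]; see also [20]).

**(B)** For some $c_0>0$ and all large $\nu$, there is such a graph with at most $\nu$ arcs in which at least $\nu^{c_0\log\nu}$ paths are each the unique shortest path for some $\alpha$ (Carstensen [19]; see [20, proof of Theorem 1]).

The *psd rank* of a matrix is the least order of positive semidefinite matrices $A_i,A'_j$ such that its entries are $\langle A_i,A'_j\rangle$. For odd $\kappa$ and $\xi\in\{0,1\}^\nu$, define
$$K(v,\xi)=\Big(\sum_{i=1}^\kappa\xi_{v_i}-\frac\kappa2\Big)^2-\frac14\ \ge0,$$
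where $v$ ranges over the $\kappa$-tuples of indices.

**(C)** For some $c_1>0$, all odd $\kappa\ge3$ and all $\nu\ge2\kappa$, the psd rank of $K$ is at least $\kappa^{-6}\big(c_1\nu/(\kappa^{13/2}\log\nu)\big)^{\kappa/4}$. This is due to Lee et al. [21, Theorems 3.8 and 5.3, as combined in Section 5.1], and it already holds for the rows with distinct indices.

**Theorem 4.1.** *Let $\mu$ be as above.*

*(a) On any network with $n$ nodes and no parallel arcs, $\mathcal T$ has a linear description of size $n^{O(\log n)}$.*

*(b) For some $c>0$ and all large $n$, there is an acyclic multicommodity instance with at most $n$ nodes, no parallel arcs, and separable increasing affine delays, for which every semidefinite description of $\mathcal T$ has size at least $n^{c\log n}$. The same bound holds for $\bar\Omega$ and for its image $\{(X,\langle F^*,\bar X\rangle)\}$.*

**Proof.** (a) We may assume that some assignment $x$ supports some $T^0\in\mathcal T$. The arc costs $\alpha F^*+T^0$ are nonnegative, so shortest paths can be computed in an acyclic layered graph with $O(n^2)$ nodes. By (A), the range of $\alpha$ splits into $n^{O(\log n)}$ intervals on which the shortest path costs of all pairs are affine.

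A flow that is optimal at an interior point of such an interval $I$ is optimal throughout $I$. Replacing $x$ on each $I$ by its $\mu$-average $x_I$ thus gives another assignment that supports $T^0$. By Lemma 2.2, a vector $T\ge0$ is optimal if and only if each $x_I$ minimizes $\langle\alpha F^*+T,\cdot\rangle$ for almost every $\alpha\in I$. This holds if and only if it does so at both ends of $I$. With node potentials as auxiliary variables, each of these conditions is a linear system in $T$ of polynomial size.

(b) We construct an instance in which $K$ is a matrix of slacks.

*Labels.* Take the graph $G$ of (B), with arc costs $c_a(\alpha)$. After an affine change of parameter, the values of $\alpha$ in (B) lie in $(0,\alpha_{\max})$. After a small perturbation, distinct paths have distinct cost functions. Let $\varphi(\alpha)$ be the cost of a shortest path, for $\alpha\in\mathbb R$. The shortest path is then unique wherever $\varphi$ is locally affine.

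Let $\kappa$ be the largest odd integer below $(c_0/2)\log\nu$. Give each arc an independent uniform label $\lambda(a)\in\mathbb Z_\nu^\kappa$, and give each path the sum of the labels of its arcs. Of two distinct source–sink paths, each has an arc that the other lacks. Hence path labels are uniform and pairwise independent.

By Chebyshev's inequality, a given vector is the label of none of the paths in (B) with probability at most $\nu^{\kappa-c_0\log\nu}<\nu^{-\kappa}$. We can therefore fix the labels so that every $v\in\mathbb Z_\nu^\kappa$ is the label of a path $p_v$ that is uniquely shortest at some $\alpha_v\in(0,\alpha_{\max})$. Choose $\delta>0$ so small that, for every $v$, the path $p_v$ is uniquely shortest on $[\alpha_v-2\delta,\alpha_v+2\delta]\subset(0,\alpha_{\max})$.

*The network.* Join an origin to a destination by two branches.

Branch I consists of two copies of $G$ in series, with arc costs $\frac{\kappa^2}2c_a(\alpha-\delta)$ and $\frac{\kappa^2}2c_a(\alpha+\delta)$. Its shortest path cost is
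$$\psi(\alpha)=\frac{\kappa^2}{2}\big(\varphi(\alpha-\delta)+\varphi(\alpha+\delta)\big)\le\kappa^2\varphi(\alpha).$$
By concavity, equality holds only if $\varphi$ is affine on $[\alpha-\delta,\alpha+\delta]$.

Branch II consists of $\kappa^2$ stages in series, one for each $(i,j)\in\{1,\dots,\kappa\}^2$. Stage $(i,j)$ has a node $(u,y,y')$ for each node $u$ of $G$ and all $y,y'\in\mathbb Z_\nu$. Each arc $a=(u,u')$ of $G$ gives arcs
$$(u,y,y')\to\big(u',\,y+\lambda_i(a),\,y'+\lambda_j(a)\big)$$
of cost $c_a(\alpha)$. The stage is entered at $(\text{source},0,0)$. It is left from any node $(\text{sink},y,y')$ by an *exit arc* of cost zero, indexed by $(y,y')$. The paths through a stage correspond bijectively to those of $G$, and a path with label $v$ takes the exit arc $(v_i,v_j)$.

Call a path of Branch II *consistent* if it follows the same path of $G$ in every stage. Every path of Branch II costs at least $\kappa^2\varphi(\alpha)\ge\psi(\alpha)$. If it costs exactly $\psi(\alpha)$, then $\varphi$ is affine near $\alpha$, and the path follows the unique shortest path of $G$ in every stage. By compactness, there is $\gamma>0$ such that every inconsistent path costs at least $\psi(\alpha)+\gamma$ on all of $[0,\alpha_{\max}]$.

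*Delays and demands.* Subdivide each arc once, placing its cost on the first half. Every arc is now the only path between its ends. Number the nodes topologically, and let $\rho_a\ge1$ be the number of the head of $a$ minus that of its tail. Write the cost of $a$ as $\alpha\sigma_a+\zeta_a$, take $M>\max_a\max\{|\sigma_a|,|\zeta_a|\}$, and set
$$F_a^*=\sigma_a+3M\rho_a,\qquad T^0_a=\zeta_a+3M\rho_a .$$
These numbers lie in $(2M\rho_a,4M\rho_a)$. For each $\alpha$, passing to the costs $\alpha F^*+T^0$ adds the same amount to all origin–destination paths.

Place one unit of through demand between the origin and the destination, and one unit of local demand between the ends of each arc. Local users have no choice of route. Let the assignment $x^0$ send each through user along a shortest path of Branch I. Denote its total and average flows by $X^*$ and $\bar X^*$, so that $X_a^*\ge1$. Define
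$$F_a(X_a)=F_a^*+(4M\rho_a-F_a^*)\,\frac{X_a-X_a^*}{X_a^*}.$$
These affine delays have positive slopes and intercepts. The marginal costs at $X^*$ are $4M\rho_a$, which are differences of node potentials. Hence $X^*$ is the unique system optimum, and $x^0$ supports $T^0$.

*Slacks.* For $\xi\in\{0,1\}^{\mathbb Z_\nu}$, obtain $T^\xi$ from $T^0$ by adding
$$\eta\Big(\xi_y\xi_{y'}-\xi_y+\frac14-\frac1{4\kappa^2}\Big)$$
to the first half of the exit arc $(y,y')$ in every stage. Here $0<\eta\le\min\{M,\gamma/\kappa^2\}$. The bracket has absolute value at most one, so $T^\xi\ge0$, and the toll of any path changes by at most $\gamma$. On a consistent path with label $v$, the changes add up to $\eta K(v,\xi)\ge0$. No path of Branch II becomes cheaper than the best path of Branch I, so $x^0$ supports $T^\xi$.

Let $p_v^{\rm I}$ and $p_v^{\rm II}$ be the paths of the two branches that follow $p_v$ throughout. They have the same delay, and the same toll under $T^0$. On $I_v=[\alpha_v-\delta,\alpha_v+\delta]$, the assignment $x^0$ sends through users along $p_v^{\rm I}$. By Lemma 2.2, the linear function
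$$T\mapsto T(p_v^{\rm II})-T(p_v^{\rm I})$$
is nonnegative on $\mathcal T$. Its value at $T^\xi$ is $\eta K(v,\xi)$.

Likewise, $\langle F^*,\bar X-\bar X^*\rangle+\langle T^\xi,X-X^*\rangle$ is nonnegative on $\bar\Omega$, and it depends only on $(X,\langle F^*,\bar X\rangle)$. Moving the through users in $I_v$ from $p_v^{\rm I}$ to $p_v^{\rm II}$ gives a point at which its value is $\mu(I_v)\,\eta K(v,\xi)$, where $\mu(I_v)>0$.

Positive scalings of rows do not affect the psd rank. By Lemma 2.1, a description of any of the three sets thus has size at least the psd rank of $K$ minus one. Since $\kappa=\Theta(\log\nu)$, this is $\nu^{\Omega(\log\nu)}$ by (C). The network has $O(\kappa^2\nu^3)$ nodes, and (b) follows. □

## 5. Conclusion

The reduction to total and average flows makes the toll problem finite-dimensional, but it does not make it linear. On $m$ parallel links with a uniform VOT, linearity can be replaced by one matrix inequality of order $m$. Each unit decrease in the permitted order then doubles the number of blocks, up to an overall factor of two. On general networks with a positive VOT density, no semidefinite description of polynomial size is available in the worst case, either for the flows or for the optimal tolls.

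Two questions remain open. We do not know whether, for the uniform distribution, $\bar\Omega$ has a semidefinite description of size $n^{O(\log n)}$ on every network. Also, the proof of Theorem 3.1 uses exactness in an essential way, and it does not determine the size of linear programs that approximate $\bar\Omega$ to a given accuracy.
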